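# Sharp Stability of the Distance-Based Tree-Sliced Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distance-based Tree-Sliced Wasserstein (Db-TSW) distance compares two measures on $\mathbb R^d$ by splitting their mass among $k$ concurrent lines and solving a transport problem on the resulting tree. Its main guarantee is qualitative: it is a metric when the splitting map is Euclidean invariant. We replace this guarantee by sharp inequalities. With independently sampled directions, Db-TSW is a metric for every splitting map, and every invariant map satisfies $\text{Db-TSW}\gtrsim \mathrm W_1^{\,d}$ on a ball, for the usual laws of the root. The exponent $d$ is exact for the softmax map used in practice, as it is for the Sliced Wasserstein distance. Other splitting maps do better. The optimal exponent among Lipschitz splitting maps is $(d+2)/2$, and two lines reach it up to an arbitrarily small loss. An invariant map reaches $(d+2)/2+(d-k)_+/4$, which is below $d$ whenever $d\ge3$ and is optimal when $k\ge d$. We also show that Db-TSW with a fixed sampling law need not be translation invariant, and give a centered version that is Euclidean invariant and keeps these lower bounds.

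## 1 Introduction

Optimal transport compares probability measures through the cost of moving one onto the other (Villani, 2008). It is expensive to compute in high dimension. The Sliced Wasserstein (SW) distance avoids this cost by averaging transport problems on random lines (Bonneel et al., 2015). Tran et al. (2024) use trees made of several lines instead, with a splitting map that shares the mass of each point among them. Tran et al. (2025a) let this map depend on the tree and obtain Db-TSW. Their main theorem states that Db-TSW is a metric, invariant under the Euclidean group $\mathrm E(d)$, whenever the splitting map is $\mathrm E(d)$-invariant.

The motivation for trees is that they should lose less information than lines. The metric property cannot express this, because SW is a metric too. A finer question is which power of the Wasserstein distance $\mathrm W_1$ is controlled by Db-TSW. The smaller the power, the stronger the control.

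**Related work.** For lines, this question is settled. On a ball, Bonnotte (2013) proved $\mathrm W_1^{d+1}\lesssim\mathrm{SW}_1$, and Carlier et al. (2025) showed that the best exponent is $d$. For the max-sliced distance, which requires an optimization over directions, the best exponent is $(d+2)/2$ (Bobkov and Götze, 2024; Niles-Weed and Shkrob, 2026). Zighem (2026) treats all orders $p$. For trees, later work has introduced nonlinear projections, with injectivity and metric theorems for invariant splitting maps (Tran et al., 2025b), and new sampling schemes (Tran et al., 2026). We know of no earlier lower bound for Db-TSW by a power of $\mathrm W_1$. The results for lines do not transfer directly, since a splitting map produces a *weighted* Radon transform. Such transforms can have a kernel even for positive, continuous, rotation invariant weights (Goncharov and Novikov, 2017).

**Contribution.** The paper has three main results.

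1. We prove the metric property without any invariance assumption when the directions are independent. We also correct the Euclidean invariance statement.
2. We strengthen the metric property to $\mathrm W_1^d\lesssim\text{Db-TSW}$ for invariant splitting maps that are merely continuous. The exponent is exact for the softmax map, for every number of lines and every temperature.
3. We determine the optimal exponent over Lipschitz splitting maps. It is $(d+2)/2$, the exponent of the max-sliced distance. We also construct an invariant splitting map that beats SW for all $d\ge3$ and $k\ge2$.

**Organization.** Section 2 fixes notation. Sections 3, 4 and 5 state the three results in order. All theorems are proved in Appendix A.

## 2 Preliminaries

Throughout, $d\ge2$ and $k\ge2$. We write $B_R$ for the closed ball of radius $R$ about $0$, $\mathcal P(B_R)$ for the probability measures on it, and $\mathcal P_1(\mathbb R^d)$ for the probability measures with finite first moment. The measure $d\theta$ on $\mathbb S^{d-1}$ is normalized, and $\widehat\zeta(\xi)=\int e^{-i\langle\xi,y\rangle}d\zeta(y)$. Given $\mu$ and $\nu$, we always put $\eta=\mu-\nu$.

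**Tree systems.** A tree system is $\mathcal L=(x,\Theta)\in\mathbb T=\mathbb R^d\times(\mathbb S^{d-1})^k$, with root $x$ and directions $\Theta=(\theta_1,\dots,\theta_k)$. As a metric space, it consists of $k$ copies of $\mathbb R$ glued at $0$. The coordinate of $y\in\mathbb R^d$ on line $i$ is $t_i(y)=\langle y-x,\theta_i\rangle$.

Trees are drawn from $\sigma=\rho\otimes\pi$, with root law $\rho\in\mathcal P_1(\mathbb R^d)$. We consider both choices of $\pi$ from Tran et al. (2025a):

- *Independent directions:* the $\theta_i$ are independent and uniform.
- *Orthogonal directions:* $\Theta$ is a uniform orthonormal frame, with $k\le d$.

We call $\rho$ *regular* if it dominates a positive multiple of Lebesgue measure on some ball. The uniform law on a cube and the Gaussian law used in that paper are regular.

**Splitting maps.** A splitting map is a continuous map $\alpha$ from $\mathbb R^d\times\mathbb T$ to the simplex $\Delta_{k-1}$. It is *$\mathrm E(d)$-invariant* if
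$$\alpha\big(Qy+a,(Qx+a,Q\Theta)\big)=\alpha\big(y,(x,\Theta)\big)\qquad(Q\in\mathrm O(d),\ a\in\mathbb R^d).$$
It is *Lipschitz* if it is Lipschitz in $y$, uniformly in $\mathcal L$. The *softmax map* with parameter $\delta\in\mathbb R$ is
$$\alpha_i=\frac{e^{\delta d_i}}{\sum_je^{\delta d_j}},\qquad d_i(y)=\operatorname{dist}(y,x+\mathbb R\theta_i).$$
It is $\mathrm E(d)$-invariant and Lipschitz, and its entries are positive.

**Db-TSW.** The measure $\mathcal R^\alpha_{\mathcal L}\mu$ places $(t_i)_\sharp(\alpha_i(\cdot,\mathcal L)\mu)$ on line $i$. Let $W_{\mathcal L}$ be the $1$-Wasserstein distance on the tree between $\mathcal R^\alpha_{\mathcal L}\mu$ and $\mathcal R^\alpha_{\mathcal L}\nu$. We abbreviate
$$D(\mu,\nu)=\text{Db-TSW}(\mu,\nu)=\int_{\mathbb T}W_{\mathcal L}\,d\sigma(\mathcal L),$$
and use this definition for all splitting maps. Kantorovich duality and the closed form for transport on trees (Le et al., 2019) give
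$$W_{\mathcal L}=\sup\Big\{\Big|\sum_i\int\alpha_i\,\varphi_i(t_i)\,d\eta\Big|:\ \varphi_i\colon\mathbb R\to\mathbb C\text{ is 1-Lipschitz},\ \varphi_i(0)=0\Big\},\tag{1}$$
$$W_{\mathcal L}=\sum_{i,\pm}\int_0^\infty\Big|\int_{\{\pm t_i>s\}}\alpha_i\,d\eta\Big|\,ds.\tag{2}$$
By (1), $D$ is a finite pseudometric on $\mathcal P_1(\mathbb R^d)$.

**Stability exponent.** Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,k,R,\alpha,\sigma$ and the exponents involved, but never on $\mu,\nu$. We define
$$\gamma(\alpha)=\inf\{\gamma>0:\ \mathrm W_1^\gamma\lesssim D\text{ on }\mathcal P(B_R)\text{ for every }R\}.$$
The constant map $\alpha_i=1/k$ gives $D=\mathrm{SW}_1$, whose exponent is $d$.

*Remark 1.* If $\alpha$ is Lipschitz, the integrand in (1) has Lipschitz constant $\lesssim1+|x|$ on $B_R$. Hence $D\lesssim\mathrm W_1$ on $\mathcal P(B_R)$.

## 3 The metric property and $\mathrm E(d)$-invariance

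### 3.1 The metric property

The injectivity proof of Tran et al. (2025a, Theorem 4.3) averages over systems of lines with a measure that is treated as both $\mathrm E(d)$-invariant and of mass one. No such measure exists, because translations form a noncompact group. Their metric theorem (Theorem 5.2 there) also uses trees with every possible root, while the root law may have bounded support. We therefore give independent proofs. Part (ii) below is a rigorous form of their averaging argument.

**Theorem 3.1.** *$D$ is a metric on $\mathcal P_1(\mathbb R^d)$ in each of the following cases.*

*(i) The directions are independent. The splitting map and the root law are arbitrary.*

*(ii) The directions are orthogonal, $\alpha$ is $\mathrm E(d)$-invariant, and $\rho$ has full support.*

See Appendix A.1 for the proof. In case (i), even a single fixed root is enough.

### 3.2 $\mathrm E(d)$-invariance

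Invariance of $\alpha$ does not make $D$ invariant, because the root law does not move with the measures. To repair this, let $m_\mu$ be the mean of $\mu$ and let $\mu^\circ$ be the translate of $\mu$ with mean zero. Put
$$D^\circ(\mu,\nu)=|m_\mu-m_\nu|+\int_{\mathrm O(d)}D(Q_\sharp\mu^\circ,Q_\sharp\nu^\circ)\,dQ .$$
Separating the means is a familiar device for SW (Nadjahi et al., 2021).

**Proposition 3.2.** *(i) For $k=2$ and $\rho$ uniform on $[-1,1]^d$, there is an $\mathrm E(d)$-invariant splitting map for which $D$ is not translation invariant.*

*(ii) $D^\circ$ is $\mathrm E(d)$-invariant for every $\alpha$ and $\sigma$, and it is a metric whenever $D$ is. If $\gamma\ge1$ and $\mathrm W_1^\gamma\lesssim D$ on $\mathcal P(B_{2R})$, then $\mathrm W_1^\gamma\lesssim D^\circ$ on $\mathcal P(B_R)$.*

Appendix A.2 contains the proof.

## 4 Stability with $\mathrm E(d)$-invariant splitting maps

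Our first quantitative result needs no regularity of $\alpha$ beyond continuity.

**Theorem 4.1.** *Let $\alpha$ be $\mathrm E(d)$-invariant and let $\rho$ be regular. Assume at least one of the following:*

*(a) the directions are independent;*

*(b) all entries of $\alpha$ are positive;*

*(c) $\rho$ has a positive continuous density.*

*Then for every $R$ there is $c>0$ such that*
$$D(\mu,\nu)\ge c\,\mathrm W_1(\mu,\nu)^d\qquad\text{for all }\mu,\nu\in\mathcal P(B_R).$$

The proof is in Appendix A.3. Its starting point is that averaging over the root convolves the splitting map with a smooth function. This removes the roughness behind the examples of Goncharov and Novikov.

**Theorem 4.2.** *Let $\alpha$ be the softmax map, with any $k$, $\delta$ and $\sigma$. For every $R>0$ there are $\mu_n,\nu\in\mathcal P(B_R)$ and $\lambda_n\to\infty$ with*
$$\mathrm W_1(\mu_n,\nu)\gtrsim\lambda_n^{-1},\qquad D(\mu_n,\nu)\lesssim\lambda_n^{-d}.$$
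*Consequently, for regular $\rho$ we have $\mathrm W_1^d\lesssim D\lesssim\mathrm W_1$ on $\mathcal P(B_R)$, and $\gamma(\alpha)=d$.*

We prove this in Appendix A.4.

*Remark 2.* Conditions (a)–(c) cannot all be dropped. Appendix A.4 gives a smooth invariant map with $\gamma(\alpha)=\infty$, for orthogonal directions and a root uniform in $B_1$.

## 5 Splitting maps with the optimal exponent

By Theorem 4.2, the softmax map has the same worst-case exponent as SW. The same trees can do much better with a different splitting map.

**Theorem 5.1.** *Let $\rho$ be regular.*

*(i) For either choice of directions, every Lipschitz splitting map satisfies $\gamma(\alpha)\ge\frac{d+2}2$.*

*(ii) For either choice of directions and every $k\ge2$, there is a translation invariant Lipschitz splitting map with $\gamma(\alpha)=\frac{d+2}2$.*

*(iii) For independent directions and every $k\ge2$, there is an $\mathrm E(d)$-invariant Lipschitz splitting map with*
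$$\gamma(\alpha)\le\frac{d+2}2+\frac{(d-k)_+}4 .$$

The proof occupies Appendix A.5. The bound in (iii) is at most $(3d+2)/4$, which is less than $d$ for $d\ge3$. By (i), it is exact for $k\ge d$.

The maps in (ii) and (iii) move mass between two lines according to a function that oscillates at all scales. An angle of the sampled tree acts as a random seed for this function. An invariant map can depend on a point only through its $k$ line coordinates and its distance to the root. Part (iii) therefore needs an estimate that recovers a measure from these quantities. We derive one from the Strichartz inequality and a bound for the $k$-plane transform.

Theorem 3.1, Proposition 3.2 and Theorem 5.1(ii) together give the following strengthening of the main theorem of Tran et al. (2025a).

**Corollary 5.2.** *For independent directions, regular $\rho$ and any $k\ge2$, there is a Lipschitz splitting map for which $D^\circ$ is an $\mathrm E(d)$-invariant metric on $\mathcal P_1(\mathbb R^d)$ and satisfies $\mathrm W_1^{(d+2)/2+\varepsilon}\lesssim D^\circ$ on $\mathcal P(B_R)$, for all $R,\varepsilon>0$.*

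*Remark 3.* The better exponent does not slow the statistical rate. Let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu\in\mathcal P(B_R)$. For each $s$, the variances of the $2k$ inner integrals in (2) sum to at most $1/n$. These integrals vanish for $s>R+|x|$. By Cauchy–Schwarz, every splitting map satisfies
$$\mathbb E\,D(\mu_n,\mu)\le\sqrt{2k/n}\,\Big(R+\int|x|\,d\rho\Big).$$

## 6 Conclusion

Under the assumptions of Theorem 4.1, the stability exponent of an invariant Lipschitz splitting map lies in $[(d+2)/2,\,d]$. The softmax map is at the upper end. The lower end is reached with two lines by a translation invariant map, and with $d$ independent lines by an $\mathrm E(d)$-invariant map.

We have not determined the best exponent of $\mathrm E(d)$-invariant maps when $k<d$, nor that of maps depending only on the distances $d_i$. The constant in Theorem 4.1 comes from a compactness argument and is not explicit. The maps of Theorem 5.1 are given by explicit series, but we have not tested them numerically.

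## Appendix A. Theoretical Proofs

We use the following published results.

**(F1)** (Quinto, 1983.) Let $w$ be smooth and bounded between positive constants on $\mathbb R^d\times\mathbb S^{d-1}$. Suppose $w(Qy,Q\theta)=w(y,\theta)=w(y,-\theta)$ for all $Q\in\mathrm O(d)$. If $f\in L^2$ has compact support and $\int_{\langle y,\theta\rangle=t}w(y,\theta)f(y)\,dy=0$ for all $(\theta,t)$, then $f=0$.

**(F2)** (Hörmander, 1985, §18.1; Stein, 1993, Ch. VI.) An elliptic operator with symbol in $S^0_{1,0}$ has a two-sided inverse in the same class, modulo operators of order $-\infty$. Operators with symbols in $S^0_{1,0}$ are bounded on the Hölder space $C^s$ for noninteger $s>0$.

**(F3)** (Zygmund, 1959, §V.8.) For real summable coefficients $c_\ell$,
$$\int_{-1/2}^{1/2}\Big|\sum_{\ell\ge1}c_\ell\cos(2\pi2^\ell\omega)\Big|\,d\omega\gtrsim\Big(\sum_\ell c_\ell^2\Big)^{1/2}.$$

**(F4)** (Strichartz, 1977.) For $g\in L^1\cap L^2(\mathbb R^d)$, the function $(\tau,\xi)\mapsto\int e^{i(\tau|y|^2-\langle\xi,y\rangle)}g(y)\,dy$ has norm $\lesssim\|g\|_2$ in $L^{2(d+2)/d}(\mathbb R^{1+d})$.

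**(F5)** (Christ, 1984.) Let $1\le\kappa<d$. Write affine $\kappa$-planes as $\Pi=V+x'$, with $V$ linear and $x'\in V^\perp$. Give them the measure $d\Pi=dx'\,dV$, where $dV$ is the uniform probability. Then $Tf(\Pi)=\int_\Pi f$ satisfies $\|Tf\|_{d+1}\lesssim\|f\|_{(d+1)/(\kappa+1)}$.

Given $R$, we fix a smooth radial cutoff $0\le\chi_1\le1$ that equals $1$ on $B_R$ and is supported in $B_{R+1}$.

### A.1 Proof of Theorem 3.1

Let $\pi^i_\theta$ be the law of $\Theta$ given $\theta_i=\theta$. Under this law the other directions are independent and uniform, or form a uniform frame in $\theta^\perp$. For $\mathrm E(d)$-invariant $\alpha$, define
$$a(z,\theta)=\sum_i\int\alpha_i\big(z,(0,\Theta)\big)\,d\pi^i_\theta(\Theta).$$
This function is continuous and satisfies
$$0\le a\le k,\qquad a(Qz,Q\theta)=a(z,\theta),\qquad\int a(z,\theta)\,d\theta=1.\tag{3}$$

Suppose $D(\mu,\nu)=0$. Let $\varphi$ be bounded and Lipschitz, with $\varphi(0)=0$. The function $\mathcal L\mapsto\int\alpha_i\varphi(t_i)\,d\eta$ is continuous, and by (1) it vanishes $\sigma$-almost everywhere. It therefore vanishes on $\operatorname{supp}\rho\times\operatorname{supp}\pi$.

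**Case (i).** This set contains $(x,\theta,\dots,\theta)$ for every $x\in\operatorname{supp}\rho$ and every $\theta$. Summing over $i$ gives $\int\varphi(\langle y-x,\theta\rangle)\,d\eta(y)=0$. Taking $\varphi(t)=e^{irt}-1$ for $r\in\mathbb R$ yields $\widehat\eta=0$.

**Case (ii).** Take $\varphi(t)=\min(1,|t|)e^{irt}$. Integrate against $\pi^i_\theta$ and sum over $i$. For all $x,\theta,r$ we get
$$\int a(y-x,\theta)\min(1,|\langle y-x,\theta\rangle|)\,e^{ir\langle y,\theta\rangle}d\eta(y)=0.$$
By (3), the mean of $a(\cdot,\theta)$ over $B_M$ is independent of $\theta$, and hence equals $1$. A fixed shift of $B_M$, or a slab of fixed width, affects only a fraction $O(1/M)$ of its volume. So for each $y$, the mean of $a(y-x,\theta)\min(1,|\langle y-x,\theta\rangle|)$ over $x\in B_M$ tends to $1$ as $M\to\infty$. Dominated convergence gives $\widehat\eta=0$. ∎

### A.2 Proof of Proposition 3.2

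(i) Put $u=(1-|y-x|)_+$ and $\alpha=\frac12(1+u,1-u)$. For two points $y,y'$, let $u,u'$ be the corresponding values. Write $t=\langle y-x,\theta\rangle$ and $t'=\langle y'-x,\theta\rangle$. Both directions are uniform and $\alpha$ does not depend on them, so (2) gives
$$D(\delta_y,\delta_{y'})=\iint\Big(|t-t'|+|u-u'|\min(|t|,|t'|)\mathbf 1_{\{tt'>0\}}\Big)d\theta\,d\rho(x).$$
The first term depends only on $y-y'$. Take $y=0$ and a unit vector $y'$. The second term is then positive for $x$ near $-y'/2$ and $\theta$ near $y'$. It vanishes identically once both points are translated far from the cube.

(ii) If $gy=Q_0y+a$, then $(g_\sharp\mu)^\circ=(Q_0)_\sharp\mu^\circ$. Invariance follows from that of Haar measure. The metric property is inherited because $m_\mu$ and $\mu^\circ$ determine $\mu$. For the last claim, note that $\mu^\circ,\nu^\circ\in\mathcal P(B_{2R})$, that $|m_\mu-m_\nu|\le2R$, and that
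$$\mathrm W_1(\mu,\nu)\le|m_\mu-m_\nu|+\mathrm W_1(Q_\sharp\mu^\circ,Q_\sharp\nu^\circ)$$
for every $Q$. Raise this to the power $\gamma$ and integrate in $Q$. ∎

### A.3 Proof of Theorem 4.1

We write test functions as averages of weighted ridge functions, as Carlier et al. (2025) do for the constant weight. Approximate inversion of weighted Radon transforms appears in Beylkin (1984). Deducing stability from ellipticity and injectivity is a standard scheme in integral geometry (see Frigyik et al., 2008).

Since $\alpha$ is translation invariant, we may translate $\rho,\mu,\nu$ together and enlarge $R$. We thus assume that $\rho$ dominates a multiple of Lebesgue measure on some $B_r$. In case (c) we take $r=R+2$.

**Step 1: a smooth positive weight.** Let $g$ be smooth and radial, positive in the interior of $B_r$ and zero elsewhere. Put
$$w_0(y,\theta)=\int g(x)\langle y-x,\theta\rangle^2\big[a(y-x,\theta)+a(y-x,-\theta)\big]dx .$$
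This is a convolution with $g$, so it is smooth in $y$. It is even in $\theta$. By (3), $w_0(y,Q\theta)=w_0(Q^{-1}y,\theta)$, so it is jointly smooth.

We claim that $w_0>0$ on $B_{R+1}\times\mathbb S^{d-1}$.

- In case (a), for each $(z,\theta)$ some $\alpha_i(z,(0,\Theta))$ is positive for $\Theta$ near $(\theta,\dots,\theta)$. Hence $a>0$ everywhere.
- In case (b), $a>0$ by definition.
- In case (c), (3) gives $a(0,\theta)=1$. The integrand is then positive for $x$ near $y$ with $\langle y-x,\theta\rangle\ne0$.

Thus $w=\chi_1w_0+1-\chi_1$ satisfies the hypotheses of (F1). For smooth $b$ on $\mathbb S^{d-1}\times\mathbb R$, set
$$\mathcal Bb(y)=\int w(y,\theta)\,b(\theta,\langle y,\theta\rangle)\,d\theta,\qquad\|b\|=\sup\big(|b|+|\partial_tb|\big).$$
For $x\in B_r$, apply (1) to
$$\varphi_i(t)=\min\big(t^2,(R+r)^2\big)\big[b(\theta_i,t+\langle x,\theta_i\rangle)+b(-\theta_i,-t-\langle x,\theta_i\rangle)\big].$$
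These functions vanish at $0$ and have Lipschitz constants $\lesssim\|b\|$. Integrate against $g(x)\,dx\,d\pi$, which is at most a constant times $d\sigma$. Since $w=w_0$ on $B_R$, we obtain
$$\Big|\int\mathcal Bb\,d\eta\Big|\lesssim\|b\|\,D.\tag{4}$$

**Step 2: inversion up to a smoothing operator.** Let $\psi\in C_c^\infty(\mathbb R)$ be even and equal to $1$ on $[-1,1]$. The operator
$$Ph(y)=(2\pi)^{-d}\int e^{i\langle y,\xi\rangle}w(y,\xi/|\xi|)\big(1-\psi(|\xi|)\big)\widehat h(\xi)\,d\xi$$
is elliptic with symbol in $S^0_{1,0}$. For $h\in C_c^\infty$, polar coordinates and the evenness of $w$ give $Ph=\mathcal Bb_h$, where
$$b_h(\theta,t)=c_d\int_{\mathbb R}|\tau|^{d-1}(1-\psi(\tau))\,\widehat h(\tau\theta)\,e^{i\tau t}d\tau .$$

Suppose $h$ is supported in $B_{R+2}$. The function $\tau\mapsto\widehat h(\tau\theta)$ is the Fourier transform of $t\mapsto\int_{\langle y,\theta\rangle=t}h$, whose $C^s$ norm is $\lesssim\|h\|_{C^s}$. Hence the smooth dyadic piece of $b_h$ with $|\tau|\asymp2^j$ has norm $\lesssim2^{j(d-s)}\|h\|_{C^s}$. For each $j$, use the better of the two choices $s=d\pm\frac12$. Summing gives
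$$\|b_h\|\lesssim[h]:=\|h\|_{C^{d-1/2}}^{1/2}\|h\|_{C^{d+1/2}}^{1/2}.$$

Let $P'$ be an approximate inverse of $P$ as in (F2). Let $\chi_2$ be smooth, supported in $B_{R+2}$ and equal to $1$ near $B_{R+1}$. The operator
$$S=\chi_1(I-P\chi_2P')=\chi_1(I-PP')+\chi_1P(1-\chi_2)P'$$
has order $-\infty$. So $\|S\phi\|_{C^N}\lesssim_N\|\phi\|_\infty$ for all $N$, and $S\phi$ is supported in $B_{R+1}$. By (F2), $[\chi_2P'\phi]\lesssim[\phi]$. Applying (4) to $b_h$ with $h=\chi_2P'\phi$, we find for all $\phi\in C_c^\infty$
$$\Big|\int\phi\,d\eta\Big|\le C[\phi]\,D+\Big|\int S\phi\,d\eta\Big|.\tag{5}$$

**Step 3: removing the remainder.** The functions $\mathcal Bb$ with $b\in C_c^\infty$ are dense in $C^\infty(\mathbb R^d)$. Indeed, suppose a compactly supported distribution $u$ annihilates them. Cutting off in $t$ shows that $u$ annihilates $\mathcal Bb$ for every smooth $b$. In particular $\langle u,Ph\rangle=0$ for all $h\in C_c^\infty$, so $u$ is smooth by ellipticity. Its $w$-weighted hyperplane integrals vanish, and (F1) gives $u=0$. Density follows from the Hahn–Banach theorem.

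Put
$$X=\sup\Big\{\Big|\int\phi\,d\eta\Big|:\ \phi\in C_c^\infty,\ \|\phi\|_{C^{d+1}}\le1\Big\}\le2 .$$
The set $\{S\phi:\phi\in C_c^\infty,\ \|\phi\|_\infty\le1\}$ is precompact in $C^{d+1}$, and multiplication by $\chi_2$ fixes its elements. By density, it lies within distance $\frac12$ in $C^{d+1}$ of a finite set of functions $\chi_2\mathcal Bb$ with $b\in C_c^\infty$. This finite set does not depend on $\eta$. By (4),
$$\Big|\int S\phi\,d\eta\Big|\le\|\phi\|_\infty\big(CD+X/2\big).$$
Inserting this into (5) gives $X\le C'D+X/2$, so $X\lesssim D$. Using (5) once more,
$$\Big|\int\phi\,d\eta\Big|\lesssim[\phi]\,D\qquad(\phi\in C_c^\infty).$$

**Step 4: Lipschitz test functions.** Let $f$ be $1$-Lipschitz with $f(0)=0$. Let $\phi$ be a mollification of $\chi_1f$ at scale $\varepsilon\le1$. Then $\|\phi-\chi_1f\|_\infty\lesssim\varepsilon$, and $\|\phi\|_{C^s}\lesssim\varepsilon^{1-s}$ for $s\ge1$. By duality,
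$$\mathrm W_1\lesssim\varepsilon+\varepsilon^{1-d}D .$$
If $0<D\le1$, take $\varepsilon=D^{1/d}$. If $D=0$, let $\varepsilon\to0$. If $D>1$, use $\mathrm W_1\le2R$. ∎

### A.4 Proof of Theorem 4.2 and Remark 2

We use oscillating densities. Examples of this kind also show sharpness for SW (Zighem, 2026). Let $\chi$ be a smooth even probability density supported in $B_r$, where $r\le R$. Put
$$\nu=\chi\,dy,\qquad\mu_\xi=(1+\sin\langle\xi,y\rangle)\chi\,dy .$$
Testing against $|\xi|^{-1}\sin\langle\xi,y\rangle$ gives $\mathrm W_1(\mu_\xi,\nu)\ge1/(4|\xi|)$ for large $|\xi|$. Writing $H=\{\pm t_i>s\}$, formula (2) gives
$$D(\mu_\xi,\nu)\le\int_{\mathbb T}\sum_{i,\pm}\int_0^{|x|+r}\big|\widehat{\chi\alpha_i\mathbf 1_H}(\xi)\big|\,ds\,d\sigma.\tag{6}$$
The measure in $(\mathcal L,i,\pm,s)$ has finite mass because $\rho\in\mathcal P_1(\mathbb R^d)$. We write $\xi=(\xi_\parallel,\xi_\perp)$ for the components along $\theta_i$ and in $\theta_i^\perp$.

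**Step 1: the softmax map is bounded in a Wiener algebra.** Let $\mathcal A$ be the Banach algebra of functions on $B_r$ of the form $\int e^{i\langle\zeta,y\rangle}dm(\zeta)$. Its norm is the infimum of the total variation of $m$.

A $1$-Lipschitz function on $[-r,r]$ vanishing at $0$ extends by reflection to a $4r$-periodic $1$-Lipschitz function. By Parseval and Cauchy–Schwarz, its Fourier coefficients have absolute sum at most $3r$. Now
$$d_i(y)=c_d\int_{\mathbb S^{d-1}\cap\theta_i^\perp}|\langle y-x,v\rangle|\,dv .$$
So $u_i=d_i-d_i(0)$ satisfies $\|u_i\|_{\mathcal A}\le C_dr$, uniformly in $\mathcal L$. With $p_j=\alpha_j(0,\mathcal L)$,
$$\alpha_i=\frac{p_ie^{\delta u_i}}{1+\sum_jp_j(e^{\delta u_j}-1)} .$$
Choose $r$ so small that $e^{C_d|\delta|r}\le\frac32$. A Neumann series then gives $\|\alpha_i\|_{\mathcal A}\le3$.

**Step 2: choice of frequencies.** Integrating by parts along $\partial H$, and once across it, gives
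$$|\widehat{\chi\mathbf 1_H}(\xi)|\lesssim(1+|\xi_\parallel|)^{-1}(1+|\xi_\perp|)^{-d}$$
uniformly in $H$. The integral of this bound over any ball of radius $\Lambda\ge2$ is $\lesssim\log\Lambda$. By Step 1, $\widehat{\chi\alpha_i\mathbf 1_H}$ is the convolution of $\widehat{\chi\mathbf 1_H}$ with a measure of total variation at most $4$. Thus (6) yields
$$\int_{|\xi|\le\Lambda}D(\mu_\xi,\nu)\,d\xi\lesssim\log\Lambda .$$
This forces $\liminf_{|\xi|\to\infty}|\xi|^dD(\mu_\xi,\nu)<\infty$, which gives the required sequence. The last sentence of Theorem 4.2 follows from Theorem 4.1(b) and Remark 1. ∎

**The example of Remark 2.** Take $k=2$ and $z=y-x$. Let $h(s)=e^{-1/s}$ for $s>0$, and $h(s)=0$ otherwise. Put
$$v_i=h\big(1+|z|^2-\tfrac32\langle z,\theta_i\rangle^2\big)+\langle\theta_1,\theta_2\rangle^2,\qquad\alpha_i=\frac{v_i}{v_1+v_2}.$$
The denominator is positive, since $\theta_1\perp\theta_2$ implies $\min_i\langle z,\theta_i\rangle^2\le|z|^2/2$.

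Fix a unit vector $e_*$. Translate $\mu_{\lambda e_*}$ and $\nu$ by $Me_*$, with $M$ large and fixed. Consider an orthogonal tree with root in $B_1$. If $|\langle\theta_i,e_*\rangle|\ge0.9$, then $\alpha_i=0$ on both supports. Otherwise, repeated integration by parts in $\theta_i^\perp$ shows that line $i$ contributes $O(\lambda^{-N})$ to (2), uniformly, for every $N$. Hence $D=O(\lambda^{-N})$, while $\mathrm W_1\gtrsim1/\lambda$.

### A.5 Proof of Theorem 5.1

#### Part (i)

We use the measures $\mu_\xi,\nu$ of Appendix A.4. The function $g=\chi\alpha_i$ is supported in $B_r$ and is Lipschitz uniformly in $\mathcal L$. The divergence theorem gives
$$|\xi|\,|\widehat{g\mathbf 1_H}(\xi)|\le|\widehat{\mathbf 1_H\nabla g}(\xi)|+|\widehat{g|_{\partial H}}(\xi_\perp)| .$$
Integrate over $|\xi|\le\Lambda$. By Cauchy–Schwarz and Plancherel, the first term contributes $\lesssim\Lambda^{d/2}$. The restriction $g|_{\partial H}$ is bounded in $H^1(\mathbb R^{d-1})$, so the second term contributes at most a constant times
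$$\Lambda\Big(\int_0^\Lambda\frac{s^{d-2}}{1+s^2}\,ds\Big)^{1/2}\lesssim\Lambda^{d/2}.$$
By (6), $\int_{|\xi|\le\Lambda}|\xi|\,D(\mu_\xi,\nu)\,d\xi\lesssim\Lambda^{d/2}$. So for every large $\Lambda$ there is $\xi$ with $\Lambda/2\le|\xi|\le\Lambda$ and $D(\mu_\xi,\nu)\lesssim\Lambda^{-1-d/2}$. Since $\mathrm W_1(\mu_\xi,\nu)\gtrsim\Lambda^{-1}$, part (i) follows. ∎

#### Two lemmas

For $\gamma>1$, put
$$M_\gamma(\eta)=\sup_{\lambda\ge1}\lambda^{-\gamma}\Big(\int_{|\xi|\le\lambda}|\widehat\eta|^2\Big)^{1/2}.$$
We also use the Sobolev norm $\|\zeta\|_{-s}^2=\int(1+|\xi|^2)^{-s}|\widehat\zeta|^2$. Clearly $M_\gamma(\eta)\lesssim\|\eta\|_{-\gamma}$.

**Lemma A.1.** *For $\gamma>1$, we have $\mathrm W_1^\gamma\lesssim M_\gamma(\eta)$ on $\mathcal P(B_R)$.*

*Proof.* Let $f$ be $1$-Lipschitz with $f(0)=0$, so that $\|\chi_1f\|_{H^1}\lesssim1$. Convolve $\chi_1f$ with $\lambda^dK(\lambda\,\cdot)$, where $\widehat K$ is smooth, supported in $B_1$, and $\widehat K(0)=1$. This changes it uniformly by $O(1/\lambda)$. Cauchy–Schwarz and a dyadic sum give, for $\lambda\ge1$,
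$$\mathrm W_1\lesssim\lambda^{-1}+\Big(\int_{|\xi|\le\lambda}\frac{|\widehat\eta|^2}{1+|\xi|^2}\Big)^{1/2}\lesssim\lambda^{-1}+\lambda^{\gamma-1}M_\gamma(\eta).$$
Optimize in $\lambda$ as at the end of Appendix A.3. ∎

The next lemma realizes a Sobolev norm through a random test function, in the spirit of random features (Rahimi and Recht, 2007).

**Lemma A.2.** *For each $m$ there is a continuous $F\colon\mathbb R\times\mathbb R^m\to[-1,1]$, $1$-Lipschitz in its second argument, with the following property. For $s>1+m/2$, every $c\in\mathbb R$ and every finite signed measure $\zeta$ on $\mathbb R^m$,*
$$\int_{-1/2}^{1/2}\Big|c+\int F(\omega,u)\,d\zeta(u)\Big|\,d\omega\gtrsim\|\zeta\|_{-s},$$
*with a constant depending only on $m$ and $s$.*

*Proof.* Let $\Psi$ be a real even Schwartz function whose Fourier transform equals $1$ on the unit ball and is supported in $(-\pi,\pi)^m$. Let $\ell(j,n)$ enumerate $\mathbb Z_{\ge0}\times\mathbb Z^m$ by the positive integers. Define
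$$F(\omega,u)=c_m\sum_{j\ge0}\frac{2^{-j}}{(j+1)^2}\sum_{n\in\mathbb Z^m}\cos\big(2\pi2^{\ell(j,n)}\omega\big)\,\Psi(2^ju-n).$$
The sum $\sum_n(|\Psi|+|\nabla\Psi|)(u-n)$ is bounded and converges locally uniformly. So $F$ has the stated regularity when $c_m>0$ is small.

The function $G(\omega)=\int F(\omega,\cdot)\,d\zeta$ has mean zero on $[-\frac12,\frac12]$. Hence $|c|\le\|c+G\|_1$, and so $\|G\|_1\le2\|c+G\|_1$. Parseval's identity for Fourier series gives
$$\sum_n\Big|\int\Psi(2^ju-n)\,d\zeta\Big|^2=(2\pi)^{-m}\int|\widehat\Psi(\xi)|^2|\widehat\zeta(2^j\xi)|^2d\xi\gtrsim2^{-jm}\int_{|\xi|\le2^j}|\widehat\zeta|^2 .$$
By (F3), and since $2s>m+2$,
$$\|G\|_1^2\gtrsim\sum_j(j+1)^{-4}2^{-j(m+2)}\int_{|\xi|\le2^j}|\widehat\zeta|^2\gtrsim\|\zeta\|_{-s}^2 .\qquad∎$$

Both constructions below have the form
$$\alpha=\tfrac1k(1+Z,\ 1-Z,\ 1,\dots,1),\qquad|Z(y,\mathcal L)|\le1 .$$
Take $\varphi_1(t)=t$ and all other $\varphi_i=0$ in (1). This gives
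$$kW_{\mathcal L}\ge\Big|\int t_1\,d\eta+\int Zt_1\,d\eta\Big|.\tag{7}$$
Both maps are translation invariant. We may therefore assume that $\rho$ dominates a multiple of Lebesgue measure on some $B_{2r}$.

#### Part (ii)

For $d=2$, the constant map works by Theorem 4.1(b). Let $d\ge3$ and fix a unit vector $e_*$. With $m=d$ in Lemma A.2, put
$$Z(y,\mathcal L)=F\big(\langle\theta_2,e_*\rangle,\ y-x\big).$$
Condition on $x$ and $\theta_1$, with $|\langle\theta_1,e_*\rangle|\le\frac12$. For both choices of directions, $\langle\theta_2,e_*\rangle$ then has a density uniformly bounded below on $[-\frac12,\frac12]$. By (7) and Lemma A.2, for $s>1+d/2$,
$$D\gtrsim\int_{|\langle\theta,e_*\rangle|\le1/2}\int_{B_{2r}}\big\|\langle\cdot-x,\theta\rangle\,\eta\big\|_{-s}\,dx\,d\theta .$$
Now $r\eta=\langle\cdot-x,\theta\rangle\eta-\langle\cdot-(x+r\theta),\theta\rangle\eta$. Take norms and integrate over $x\in B_r$ and over $\theta$. This gives $\|\eta\|_{-s}\lesssim D$. By Lemma A.1, $\gamma(\alpha)\le1+d/2$, and part (i) gives equality. ∎

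#### Part (iii)

Let $\kappa=\min(k,d)$, and take $m=\kappa+1$ in Lemma A.2. When $\theta_1,\dots,\theta_\kappa$ are linearly independent, let $e=(e_1,\dots,e_\kappa)$ be their Gram–Schmidt frame, so that $e_1=\theta_1$. Define
$$J_{x,e}(y)=(u_0,\dots,u_\kappa)=\big(|y-x|^2,\langle y-x,e_1\rangle,\dots,\langle y-x,e_\kappa\rangle\big),$$
$$Z(y,\mathcal L)=\min\big(1,2^\kappa|\theta_1\wedge\dots\wedge\theta_\kappa|\big)\,\exp(-|y-x|^2)\,F\big(\langle\theta_1,\theta_2\rangle,J_{x,e}(y)\big).$$
Set $Z=0$ when $\theta_1,\dots,\theta_\kappa$ are dependent. The first factor makes $Z$ continuous, and the second makes it uniformly Lipschitz in $y$. All factors are $\mathrm E(d)$-invariant.

Fix $\varepsilon>0$ and put
$$s=1+\frac m2+\varepsilon,\qquad\gamma=1+\frac d2+\frac{d-\kappa}4+\varepsilon,\qquad M=M_\gamma(\eta).$$
Fix an integer $N>\max(s,\gamma)$. Since $|\widehat\eta|\le2$ and $\gamma>d/2$, $M$ is finite. By Lemma A.1 it suffices to prove $D\gtrsim M$, and we may assume $M>0$.

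**Step 1: $D$ controls the pushforwards.** Write $\zeta_{x,e}=(J_{x,e})_\sharp\eta$, and let $de$ be the uniform law on frames. We claim that
$$D\gtrsim\iint_{x\in B_r}\|\zeta_{x,e}\|_{-s}\,dx\,de.\tag{8}$$

Let $h_i$ be the distance from $\theta_i$ to the span of its predecessors, and let $\omega=\langle\theta_1,\theta_2\rangle$. By rotation invariance, $e$ is uniform and the variables $e,\omega,h_3,\dots,h_\kappa$ are independent. The density of $\omega$ is bounded below on $[-\frac12,\frac12]$. The event that $h_i\ge\frac12$ for all $3\le i\le\kappa$ has positive probability. On this event, the first factor of $Z$ equals $1$ for all $|\omega|\le\frac12$. So (7) and Lemma A.2 give
$$D\gtrsim\iint_{x\in B_{2r}}\|u_1\exp(-u_0)\zeta_{x,e}\|_{-s}\,dx\,de\gtrsim\iint_{x\in B_{2r}}\|u_1\zeta_{x,e}\|_{-s}\,dx\,de .$$
The second inequality holds because the $\zeta_{x,e}$ are supported in a fixed compact set, and multiplication by a function in $C_c^\infty$ is bounded for $\|\cdot\|_{-s}$.

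Next, $J_{x+re_1,e}=\Gamma\circ J_{x,e}$ for the fixed affine bijection
$$\Gamma(u)=(u_0-2ru_1+r^2,\ u_1-r,\ u_2,\dots,u_\kappa).$$
Hence $u_1\zeta_{x+re_1,e}=\Gamma_\sharp\big((u_1-r)\zeta_{x,e}\big)$. Pushforward by $\Gamma$ preserves $\|\cdot\|_{-s}$ up to constants, so
$$\|\zeta_{x,e}\|_{-s}\lesssim\|u_1\zeta_{x,e}\|_{-s}+\|u_1\zeta_{x+re_1,e}\|_{-s}.$$
Integrating over $x\in B_r$ and $e$ proves (8).

**Step 2: choice of a scale.** Choose $\lambda\ge1$ with $\int_{|\xi|\le\lambda}|\widehat\eta|^2\ge\frac12\lambda^{2\gamma}M^2$. All constants below are independent of $\lambda$. For $n\in\{N,N+d\}$, put
$$\|\zeta\|_{\lambda,n}^2=\int(1+|\xi|^2/\lambda^2)^{-n}|\widehat\zeta|^2\,d\xi .$$
Since $n>\gamma$, a dyadic sum and the definition of $M$ give $\|\eta\|_{\lambda,n}\asymp\lambda^\gamma M$.

Up to constants, this norm is dual to $\sum_{|\beta|\le n}\lambda^{-|\beta|}\|\partial^\beta\phi\|_2$. For $\tau\in[\lambda,2\lambda]$, multiplication by $\chi_1e^{\pm i\tau|y|^2}$ is uniformly bounded for the latter norm, by the Leibniz rule. Therefore
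$$\|e^{i\tau|y|^2}\eta\|_{\lambda,n}\asymp\lambda^\gamma M .$$

Define
$$U_\eta(\tau,v)=\int e^{i\tau|y-v|^2}d\eta(y),\qquad f(v)=\frac{1}{\lambda(1+|v|^2)^{N}}\int_\lambda^{2\lambda}|U_\eta(\tau,v)|^2d\tau,\qquad A=\lambda^{2\gamma-d}M^2 .$$
The modulus of $U_\eta(\tau,v)$ is that of the Fourier transform of $e^{i\tau|y|^2}\eta$ at $\xi=2\tau v$. Changing variables from $v$ to $\xi$ gives
$$\int f\,dv\asymp A,\qquad\int(1+|v|^2)^{-d}f\,dv\asymp A.\tag{9}$$

**Step 3: $f$ cannot concentrate too much.** Let $q_0=(d+2)/d$. We claim that
$$\|f\|_q\lesssim\lambda^{\frac d2(1-\frac1q)}A\qquad(1\le q\le q_0).\tag{10}$$

By the duality in Step 2, we can write $\eta=\sum_{|\beta|\le N}\lambda^{-|\beta|}\partial^\beta g_\beta$ with $\|g_\beta\|_2^2\lesssim\lambda^dA$. After multiplying by $\chi_1$ and using the Leibniz rule, we may assume that each $g_\beta$ is supported in $B_{R+1}$.

For $\tau\in[\lambda,2\lambda]$, the derivative $\lambda^{-|\beta|}\partial_y^\beta e^{i\tau|y-v|^2}$ equals $e^{i\tau|y-v|^2}$ times a polynomial in $(y,v)$. This polynomial has degree at most $N$ and bounded coefficients. Hence
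$$(1+|v|^2)^{-N/2}|U_\eta|\lesssim\sum_{|\beta|,|\beta'|\le N}\big|U_{y^{\beta'}g_\beta}\big| .$$
Apply Jensen's inequality in $\tau$, substitute $\xi=2\tau v$, and use (F4):
$$\int f^{q_0}dv\lesssim\lambda^{-d-1}(\lambda^dA)^{q_0}=\lambda A^{q_0}.$$
This is (10) for $q=q_0$. The remaining cases follow from (9) and Hölder's inequality.

**Step 4: the pushforwards control plane integrals of $f$.** Let $x\in B_r$ and $v=x+\sum_ic_ie_i$, with $c\in\mathbb R^\kappa$. Then $|y-v|^2=u_0-2\sum_ic_iu_i+|c|^2$, so
$$|U_\eta(\tau,v)|=\big|\widehat{\zeta_{x,e}}(-\tau,2\tau c)\big| .$$
The map $(\tau,c)\mapsto(-\tau,2\tau c)$ has Jacobian $(2\tau)^\kappa$ in absolute value. For $\tau\in[\lambda,2\lambda]$, the weight in $\|\cdot\|_{-s}^2$ at the image point is $\gtrsim\lambda^{-2s}(1+|v|^2)^{-N}$. Since $\kappa+1-2s=-2-2\varepsilon$, we get
$$\|\zeta_{x,e}\|_{-s}^2\gtrsim\lambda^{-2-2\varepsilon}\int_{x+\operatorname{span}e}f.\tag{11}$$
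If $\kappa=d$, the plane is all of $\mathbb R^d$. Then (8), (9) and (11) give $D\gtrsim\lambda^{-1-\varepsilon}A^{1/2}=M$, as required.

**Step 5: the case $\kappa<d$.** Let $\Omega$ be the set of affine $\kappa$-planes that meet $B_{r/2}$. The image of $\mathbf 1_{B_r}dx\,de$ under $(x,e)\mapsto x+\operatorname{span}e$ dominates a positive multiple of $\mathbf 1_\Omega\,d\Pi$. By (8) and (11),
$$D\gtrsim\lambda^{-1-\varepsilon}\int_\Omega(Tf)^{1/2}d\Pi.\tag{12}$$
A uniformly oriented $\kappa$-plane through $v$ meets $B_{r/2}$ with probability $\gtrsim(1+|v|)^{\kappa-d}$. By Fubini's theorem and the second part of (9), there is a constant $c_0>0$ with
$$\int_\Omega Tf\,d\Pi\ge c_0A .$$

The operator $T$ has norm $1$ on $L^1$. Interpolating with (F5), it maps $L^q$ to $L^p$ when
$$1-\frac1q=\vartheta\,\frac{d-\kappa}{d+1},\qquad1-\frac1p=\vartheta\,\frac d{d+1},\qquad0<\vartheta<1 .$$
Fix $\vartheta$ so small that $q\le q_0$, and put $\Lambda=\lambda^{(d-\kappa)/2}$. Then (10) gives $\|Tf\|_p\lesssim\Lambda^{1-1/p}A$. For a sufficiently large constant $K$,
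$$\int_{\{Tf>K\Lambda A\}}Tf\,d\Pi\le(K\Lambda A)^{1-p}\|Tf\|_p^p\le CK^{1-p}A\le\frac{c_0A}2 .$$
So the integral of $Tf$ over $\Omega\cap\{Tf\le K\Lambda A\}$ is at least $c_0A/2$. On this set, $(Tf)^{1/2}\ge(K\Lambda A)^{-1/2}\,Tf$. Substituting in (12),
$$D\gtrsim\lambda^{-1-\varepsilon}(A/\Lambda)^{1/2}=\lambda^{\gamma-1-\varepsilon-\frac d2-\frac{d-\kappa}4}M=M .$$
The splitting map does not depend on $\varepsilon$, so letting $\varepsilon\to0$ proves (iii). ∎
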